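# The minimax cost of dose-finding on discrete levels when one level is on target

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The virtual observation recursion of Cheung & Elkind (2010), suitably tuned, treats only finitely many patients away from the target dose. We determine how small the accumulated dosing error can be for any design. There are $K$ levels with nondecreasing toxicity probabilities, and a normal biomarker with unknown dose-dependent mean and variance. One level has exactly the target probability $p\le 1/2$. The others miss it by between $\delta$ and $B$, where $\delta\le p/2$. The cost is the expected sum of the squared misses over an unlimited sequence of patients. For fixed $p$, the minimax cost has exact order
$$\log K\,\log\{2+\log(B/\delta)/\log K\}.$$
For fixed $K$ this grows like $\log\log(B/\delta)$, whereas the one-stage recursion has worst-case cost at least of order $B/\delta$ under every tuning. As $K\to\infty$ and $B\to0$, the minimax cost is asymptotic to $2v\log K$ if and only if $\log(B/\delta)=o(\log K)$. Here $v$ is the Cramér–Rao variance for the toxicity probability at the target. Both minimax results hold for continuous and for dichotomized data, each with its own $v$.

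*Some key words:* Dichotomized data; Indifference interval; Minimax lower bound; Noisy binary search; Stochastic approximation; Virtual observation.

## 1. INTRODUCTION

A phase I trial learns about its target dose by giving some patients other doses. Lai & Robbins (1979) measured this burden by the accumulated squared error. For a smooth regression function on a continuum of doses, their adaptive procedure accumulates about $\sigma^2\log n$ on the response scale over $n$ patients, where $\sigma^2$ is the noise variance. Ignorance of the slope adds nothing to first order.

Cheung & Elkind (2010) carried stochastic approximation over to discrete levels by means of virtual observations. They calibrate their tuning constant on scenarios in which one level is exactly on target and the others lie outside an indifference interval. Under their conditions the recursion eventually stays at the right level, so the accumulated error is finite. They also argue, from a variance ratio, that a continuous biomarker should not be dichotomized. Cheung (2010, §3.3) raised the problem of controlling a cumulative cost over an infinite horizon on discrete levels, measuring error by the difference of dose labels. Because the labels need have no natural scale, we measure it by the difference of toxicity probabilities.

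The closest earlier results are of two kinds. The first counts the binary observations needed to locate the target to within a known tolerance $\delta$. Karp & Kleinberg (2007) found the order, and Gretta & Price (2023) the leading term, about $2p(1-p)\delta^{-2}\log K$ for small $\delta$. This anticipates our constant for dichotomized data when every wrong level misses the target by the same known amount. It does not control the cost when some levels miss by much more.

The second kind deals with unknown gaps through tests of power one, for which an iterated logarithm is unavoidable (Farrell, 1964). Frazier et al. (2019) and Vakili et al. (2019) run such a test afresh at each step of a bisection. In our setting, that approach leads to a bound of order $\log K\log\log(1/\delta)$.

In this article, we find the minimax cost up to a constant factor, uniformly in the number of levels and the range of the gaps. The iterated logarithm disappears when that range is polynomial in $K$. For many levels and small gaps, we also find exactly when ignorance of the curve is free to first order. The lower bounds rest on the fact that a cheap design cannot avoid learning the size of the gap at many distances from the target, and must pay for that information. An entropy of unknown gaps also appears, in a different form, in best-arm identification (Chen & Li, 2016; Aronow et al., 2026). All proofs are in the Appendix.

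## 2. THE COST OF A DESIGN

### 2.1. Problem formulation

Patient $i$ receives dose $X_i\in\{1,\dots,K\}$ and has measurement
$$Y_i=M(X_i)+\sigma(X_i)\epsilon_i,$$
where the $\epsilon_i$ are independent standard normal variables, and $M$ and $\sigma>0$ are unknown. The toxicity probability is $\pi(k)=\mathrm{pr}(Y_i>t_0\mid X_i=k)$. Fix $p\in(0,1/2]$ and put $z=\Phi^{-1}(1-p)$, where $\Phi$ is the standard normal distribution function, with density $\phi$.

Throughout, $K\ge2$, $0<\delta\le p/2$ and $\delta\le B\le1$. We consider all scenarios in which $\pi$ is nondecreasing and, for some level $\theta$,
$$\pi(\theta)=p,\qquad \delta\le|\pi(k)-p|\le B\quad(k\ne\theta).\tag{1}$$
For $B=1$, this is the class (4) of Cheung & Elkind (2010) with indifference interval $p\pm\delta$.

A design chooses each dose from the past data, possibly at random. Cohort designs are included. The cost of a design is
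$$E\sum_{i=1}^\infty\{\pi(X_i)-p\}^2 .$$
Finite cost implies that $X_i=\theta$ eventually with probability one. Let $R_{\rm con}$ be the infimum over all designs of the worst-case cost under (1). Define $R_{\rm bin}$ likewise for designs that see only the indicators $1(Y_i>t_0)$.

### 2.2. Virtual observations: an illustration

In this subsection, $i$ indexes cohorts of size $m\ge2$, with sample mean $\bar Y_i$ and standard deviation $S_i$. The statistic $U_i=\bar Y_i+zS_i/E\{S_i/\sigma(X_i)\}$ is unbiased for $f(X_i)$, where $f=M+z\sigma$. The one-stage virtual observation recursion is
$$X^*_{i+1}=X^*_i-\frac{U_i+\beta(X_i^*-X_i)-t_0}{i\beta},\tag{2}$$
where $X_i$ is the level nearest to $X_i^*$, ties being rounded up.

**PROPOSITION 1.** *For every $\beta>0$ and every starting value, the worst-case cost of (2) under (1) is at least $cB/\delta$, where $c>0$ depends only on $p$ and $m$. This holds even if $\sigma\equiv1$ is known.*

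Consistency for the shallowest curve forces $\beta$ to be of order at most $\delta$. The recursion then keeps returning to a wrong level for about $\delta^{-2}$ cohorts, even when that level is plainly too toxic.

## 3. MINIMAX COST

### 3.1. Main results

Put $\lambda=\log(B/\delta)/\log K$.

**PROPOSITION 2.** *There are a constant $c_p>0$, depending only on $p$, and an absolute constant $C$ such that*
$$c_p\log K\log(2+\lambda)\le R_{\rm con}\le R_{\rm bin}\le C\log K\log(2+\lambda).$$
*The upper bound is attained by a design that does not depend on $\delta$.*

For fixed $K$, the order $B/\delta$ in Proposition 1 can therefore be reduced to $\log\log(B/\delta)$, and no further.

The two kinds of data differ in their leading constants. Define
$$v_{\rm con}=\phi(z)^2(1+z^2/2),\qquad v_{\rm bin}=p(1-p),$$
and let $(R,v)$ stand for either $(R_{\rm con},v_{\rm con})$ or $(R_{\rm bin},v_{\rm bin})$.

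**PROPOSITION 3.** (a) *For every $\varepsilon>0$ there are $B_0,C>0$, depending only on $p$ and $\varepsilon$, such that for $B\le B_0$,*
$$R\le(2v+\varepsilon)\log K+C\{1+\log(B/\delta)\}.$$

(b) *Along any sequence with $K\to\infty$ and $B\to0$, we have $\liminf R/(2v\log K)\ge1$. The ratio tends to one if and only if $\lambda\to0$.*

Thus $2v\log K$ plays the part of the Lai–Robbins cost on discrete levels. It is uniformly attainable over gaps of unknown size provided that $B/\delta=K^{o(1)}$. If $B/\delta$ is as large as a fixed positive power of $K$, ignorance of the curve has a first-order price.

### 3.2. Lower bounds

For $|u|\le p/2$, we specify a law $P_u$ for an observation at a level with toxicity probability $p+u$. For dichotomized data it is Bernoulli. For continuous data it is normal with mean $t_0-z+y$ and standard deviation $1+zy/2$, where
$$y=\frac{z-c}{1+zc/2},\qquad c=\Phi^{-1}(1-p-u).$$
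The denominator and the standard deviation are positive in this range.

Let $\kappa(u)$ be the Kullback–Leibler divergence of $P_u$ from $P_0$. In the normal case, $\kappa(u)\sim y^2(1+z^2/2)/2$ and $u\sim\phi(z)(1+z^2/2)y$ as $u\to0$. So $\kappa(u)\sim u^2/(2v)$, as in the Bernoulli case. Hence
$$v(B)=\inf_{0<|u|\le B}\frac{u^2}{2\kappa(u)}$$
satisfies $v(B)\ge v_0=v(p/2)>0$ for $B\le p/2$, and $v(B)\to v$ as $B\to0$.

**LEMMA 1.** *Let $B\le p/2$.* (a) *We have $R\ge2v(B)\log K$.*

(b) *If integers $Q\ge2$ and $d,H\ge1$ satisfy $Q^d\le K$ and $2^{dH}\le B/\delta$, then*
$$\frac{R}{2v(B)d}\ge\log Q+\frac18\log\frac{H}{\log(2+R/d)}-C_p,\tag{3}$$
*where $C_p$ depends only on $p$.*

The first term in (3) pays for locating $\theta$, and the second for learning the sizes of the gaps.

The proof uses only the laws $P_u$, for which $\sigma$ is a nondecreasing affine function of $M$. The lower bounds therefore persist under the mean-variance assumption in Proposition 2 of Cheung & Elkind (2010). If $\delta<B$, they also persist for strictly increasing $\pi$. Such curves approximate the ones we use, and the cost, a supremum of continuous finite-horizon costs, is lower semicontinuous.

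## 4. DESIGNS THAT ATTAIN THE BOUNDS

### 4.1. Probes

Our designs use a bounded response $Z$, computed from one patient or one cohort.

*Condition 1.* Given the past, the law of a response depends only on its dose $k$. We have $|Z|\le1$, and the mean $\mu(k)$ is nondecreasing, with $\mu(\theta)=0$ and $0<a\le|\mu(k)|\le b\le1$ for $k\ne\theta$.

The designs use $b$ but not $a$. Put $\Lambda=1+\log(b/a)$. The *energy* of a collection of responses is the sum of their squared means.

A *probe* takes responses at one dose until it can report the sign of $\mu$ there. It is a mixture test of power one (Robbins, 1970). Its mixing distribution is inherited from earlier probes, in the manner of algorithms that track a sequence of experts (Herbster & Warmuth, 1998).

We maintain a probability distribution on sequences of labels, one label per probe, taken from $\{0\}\cup\{\pm2^{-j}b:j\ge1\}$. When a probe starts at dose $x$, each sequence is extended as follows. Let $\gamma^-$ be its label for the latest probe at the highest previously probed dose not above $x$, or $-b/2$ if there is none. Define $\gamma^+$ symmetrically, with default $b/2$. For $\gamma\ne0$, put
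$$D(\gamma)=\min\{|\log_2(\gamma/\gamma^-)|,\ |\log_2(\gamma/\gamma^+)|\},$$
where a term is infinite unless its two labels have the same sign. Give $\gamma$ conditional probability $\{1+D(\gamma)\}^{-2}/6$, and give the remainder to $0$. The remainder is at least $1/6$, because $\sum_{j\in\mathbb Z}(1+|j|)^{-2}<5/2$.

Let $\omega$ be the marginal distribution of the new label. After responses $Z_1,\dots,Z_n$, put
$$L_n(\gamma)=\prod_{i=1}^n\exp(\gamma Z_i-\gamma^2),\qquad W_n^\pm=\sum_{\pm\gamma>0}\omega(\gamma)L_n(\gamma).$$
Fix $\alpha\le1/10$. The probe ends when $W_n^+$ or $W_n^-$ reaches $1/\alpha$, and reports a sign for which this has happened. The distribution on sequences is then multiplied by $L_n$, evaluated at the new label, and renormalized.

A probe *errs* if it reports $+$ when $\mu(x)\le0$, or $-$ when $\mu(x)\ge0$. Thus a probe at $\theta$ either errs or continues forever.

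**LEMMA 2.** *Assume Condition 1.* (a) *Given the past, a probe errs with probability at most $2\alpha$. If $\mu(x)\ne0$, it ends within $\mu(x)^{-2}$ responses with probability at most $2\alpha$.*

(b) *However the probed doses are chosen, if the expected number of probes started is at most $n$, then their expected total energy is at most*
$$Cn\{\log(1/\alpha)+\log(1+\Lambda/n)\},$$
*where $C$ is absolute.*

### 4.2. Attaining the order

Take $Z=1(Y>t_0)-p$, $b=B$ and $\alpha=1/10$. Give every level weight one, and repeatedly probe a weighted median $x$. After a report $+$, halve the weights of all levels $k\ge x$. After a report $-$, halve those of all levels $k\le x$. This outer rule is the usual weighted-median search with errors; see Emamjomeh-Zadeh et al. (2016).

### 4.3. Attaining the constant

Suppose now that $E(Z^2)$ is close to a known $s\in(0,1]$ at every dose. Fix $\eta\in(0,1/4)$, $\zeta\in(0,\eta/2)$ and a large integer $r$. Put
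$$Q=2^r,\qquad \alpha=r^{-5},\qquad d=\lceil\log K/\log Q\rceil.$$
A position $x\in\{1,\dots,Q^d+1\}$ stands for dose $\min(x,K)$. Form a tree with root $[1,Q^d+1]$ and leaves of length one. A nonleaf node $[x_0,x_Q]$ has equally spaced grid points $x_0,\dots,x_Q$ and children $[x_{j-1},x_j]$.

The design walks on this tree with backtracking, as in Feige et al. (1994), starting at the root. A *stage* consists of the following steps and ends as soon as a move is made.

*Step 1.* Probe both endpoints. If the reports are not $(-,+)$, or the node is a leaf, move to the parent. The root is its own parent.

*Step 2.* At each endpoint, if the probe used $\tau$ responses, take $n=\lceil2\zeta^{-2}\log(1/\alpha)\rceil\tau$ more, with average $\bar Z$. Estimate $|\mu|$ there by $\min\{b,\max(|\bar Z|,n^{-1/2})\}$. Call the left and right estimates $h_-$ and $h_+$, and put $h=h_-+h_+$. Let $q$ be the point of $[\eta,1-\eta]$ nearest to $h_-/h$.

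*Step 3.* Give the children weights $w_j=1/Q$ and repeat the following.

(i) Find $j$ and $t\in(0,1]$ with $w_1+\dots+w_{j-1}+tw_j=q$. Take a response $Z$ at $x_k$, where $k=j$ with probability $t$ and $k=j-1$ otherwise.

(ii) Multiply each $w_i$ by $1+g_iZ/s$, where $g_i=h_+$ for $i\le k$ and $g_i=-h_-$ for $i>k$. Renormalize.

(iii) If some child has odds $w_i/(1-w_i)\ge\exp(r^{1/2})$, check it by probing its endpoints. If the reports are $(-,+)$, move to it. Otherwise reset its weight to $1/2$ and rescale the others proportionally.

Abandon Step 3 after $\lfloor r^2/h^2\rfloor$ responses of type (i), or after $r$ unsuccessful checks.

*Step 4.* Choose a child by ordinary bisection of the grid, using $r$ probes, and move to it.

Parts (i) and (ii) adapt the schemes of Horstein (1963) and Burnashev & Zigangirov (1974). The quantile $q$ is chosen to make the predicted mean response nearly zero. Our analysis of the log-odds follows the idea used for such schemes by Naghshvar et al. (2015).

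**LEMMA 3.** *Given $s\in(0,1]$ and $\varepsilon>0$, there are $\eta,\zeta,r$ and $C$ with the following property. If Condition 1 holds with $b\le\zeta s^2$, and $|E(Z^2)/s-1|\le\zeta$ at every dose, then the design has expected total energy at most $(2s+\varepsilon)\log K+C\Lambda$.*

## 5. DISCUSSION

When $K\to\infty$, $B\to0$ and $\lambda\to0$, Proposition 3 gives $R_{\rm con}/R_{\rm bin}\to v_{\rm con}/v_{\rm bin}$. For $p=0.1$ this is $0.623$, the variance ratio computed by Cheung & Elkind (2010, §6). In that regime, the ratio is exactly the factor by which continuous measurements can reduce the minimax cost of the whole trial.

With $B=1$, the design of §4.2 needs no calibration and no assumption on the noise distribution. It eventually stays at $\theta$ for every nondecreasing curve with exactly one level on target. Azriel et al. (2011) showed that no design eventually stays at the nearest level for all increasing curves. There is no conflict, because we assume an exact root; without one, our cost is infinite for every design.

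Our designs serve to establish limits. Their constants are large, and we make no claim that they improve on (2) in trials of a few dozen patients. We have not found the leading constant of $R$ when $\lambda$ stays away from zero.

## APPENDIX

### Technical details

*Proof of Proposition 1.* It suffices to treat $B\le p/2$, since replacing $B$ by $\min(B,p/2)$ changes only $c$. Take $\sigma\equiv1$, $\theta=1$ and $\pi(k)=p+u$ for all $k\ge2$. Then $f(k)-t_0=\Delta(u)=z-\Phi^{-1}(1-p-u)$ for $k\ge2$, and $\Delta(u)/u$ is bounded above and away from zero.

The variables $f(X_i)-U_i$ are independent and identically distributed, with mean zero and finite variance, and are unbounded above. Let $T_n$ be their partial sums. Recursion (2) gives $nX^*_{n+1}=\sum_{i\le n}\{X_i-(U_i-t_0)/\beta\}$. Hence $X_{n+1}=1$ if and only if
$$T_n+\sum_{i\le n}\{\beta(X_i-3/2)-\Delta(u)1(X_i>1)\}<0.\tag{A1}$$

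If $\beta>2\Delta(\delta)$, take $u=\delta$. While $X_i>1$, the increments of the left side of (A1) dominate those of a random walk with positive drift. With positive probability the left side starts high and never becomes negative, so the cost is infinite.

Otherwise take $u=B$ and $n=\lceil\delta^{-2}\rceil$, so that $\beta n\le Cn^{1/2}$. Consider the event
$$\min_{n\le t\le2n}T_t\ge(C+1)n^{1/2}.$$
Its probability is positive for each $n$ and has a positive limit by Donsker's theorem, so it is bounded away from zero.

Let $N$ be the total number of cohorts treated above level 1. On this event, either $N>n$, or (A1) holds at some $t\in[n,2n]$ and $\Delta(B)N>T_t-\beta t/2\ge n^{1/2}$. In both cases $N\ge c/(\delta B)$. The cost is $mB^2E(N)$, which gives the result. □

*Proof of Lemma 1.* For a curve $g$ with values in $[-B,B]$, let $\mathbb P_g$ be the law of the complete trial record when observations at level $k$ have law $P_{g(k)}$. We compare with the flat curve $g\equiv0$, although it lies outside (1). By the chain rule, the divergence of $\mathbb P_g$ from $\mathbb P_0$ is $E_g\sum_i\kappa\{g(X_i)\}$.

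Fix a design with finite worst-case cost. Let $g$ be determined by a random parameter $\Theta$ with finitely many values, and let $\rho$ be the average cost. Mutual information is at most the average divergence from any fixed law, so
$$I(\Theta;\text{record})\le\rho/\{2v(B)\}.\tag{A2}$$
This is the standard bound on information per unit cost (Verdú, 1990), used for sequential optimization by Raginsky & Rakhlin (2011).

Since $X_i=\theta$ eventually, $\theta$ is a function of the record. Taking $\theta$ uniform and $g(k)=\delta\,\mathrm{sign}(k-\theta)$ proves (a).

For (b), take $\theta$ uniform on $A_0=\{1,\dots,Q^d\}$. For $l=1,\dots,d$, divide $A_0$ into $Q^l$ equal consecutive blocks, and let $A_l$ be the block containing $\theta$. Independently take $J_1,\dots,J_d$ uniform on $\{1,\dots,H\}$, and put $u_l=2^{-(l-1)H-J_l}B$. Define
$$g(k)=u_l\,\mathrm{sign}(k-\theta)\qquad(k\in A_{l-1}\setminus A_l),$$
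with $g(\theta)=0$ and $g(k)=B$ for $k>Q^d$. This curve is nondecreasing and satisfies (1).

Let $N_l$ be the number of patients ever treated in $A_{l-1}\setminus A_l$. It is a function of the record. Put $\rho_l=E(N_lu_l^2)$, so that $\sum_l\rho_l\le\rho$. With $c_0=v_0/36$, we claim that
$$\mathrm{pr}\{(N_l+1)u_l^2>c_0/4\}\ge1/4.\tag{A3}$$

Condition on $J_1,\dots,J_d$ and $A_{l-1}$, and put $n=\lfloor c_0/u_l^2\rfloor$. It suffices to show that $N_l\ge n/4$ with probability at least $1/4$, and we may assume $n\ge1$. Among the first $n$ patients treated in $A_{l-1}$, or all of them if there are fewer, let $F$ count those treated in $A_l$.

Let $g'$ equal zero on $A_{l-1}$ and $g$ elsewhere. It does not depend on the position of $\theta$ within $A_{l-1}$. Under $g'$, averaging over that position gives $E(F)\le n/Q$, and so $\mathrm{pr}(F>3n/4)\le2/3$.

For the record stopped after the $n$th patient in $A_{l-1}$, the divergence of $\mathbb P_g$ from $\mathbb P_{g'}$ is at most $nu_l^2/(2v_0)\le1/72$. By Pinsker's inequality, under $g$ we have $\mathrm{pr}(F>3n/4)\le2/3+1/12=3/4$. Under $g$, infinitely many patients are treated in $A_{l-1}$, so $N_l\ge n-F$. This proves (A3).

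By (A3) and Markov's inequality, with probability at least $1/8$,
$$c_0/4<(N_l+1)u_l^2\le8\rho_l+1.$$
Successive values of $J_l$ change $u_l^2$ by a factor of four. The record therefore determines a list of at most $C_p\log(2+\rho_l)$ values that contains $J_l$ with probability at least $1/8$. An independent copy of $J_l$ lies in the list with probability at most $C_p\log(2+\rho_l)/H$. The data-processing inequality gives
$$I(J_l;\text{record})\ge\frac18\log\frac{H}{C_p\log(2+\rho_l)}-\log2.$$

The components of $\Theta=(\theta,J_1,\dots,J_d)$ are independent, so
$$I(\Theta;\text{record})\ge d\log Q+\sum_lI(J_l;\text{record}).$$
Now (A2) and the concavity of $\log\log(2+x)$ give (3) with $\rho$ in place of $R$. That inequality persists when $\rho$ is increased to the worst-case cost. It passes to the infimum over designs by continuity. □

*Proof of Lemma 2.* By Hoeffding's lemma,
$$E\exp(\gamma Z-\gamma^2)\le\exp(\gamma\mu-\gamma^2/2).$$
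The right side is at most one if $\gamma\mu\le0$, and is always at most $\exp(\mu^2/2)$. Thus $W_n^+$ is a supermartingale if $\mu\le0$, and $W_n^-$ is one if $\mu\ge0$. In all cases, $(W_n^++W_n^-)\exp(-n\mu^2/2)$ is a supermartingale. Each is nonnegative and starts at a value at most one, so the maximal inequality gives (a).

For (b), define the true label of $k\ne\theta$ to be the label $\gamma$ with $1/4<\gamma/\mu(k)\le1/2$, and that of $\theta$ to be zero. True labels are nondecreasing in the dose. The nonzero ones have exponents $j$ between $1$ and $J=\lceil\log_2(b/a)\rceil+2\le3\Lambda$. For a true label,
$$E(\gamma Z-\gamma^2)\ge3\mu^2/16.\tag{A4}$$

Consider the true labels of the first $N$ probes. Let $D_i$ be the value of $D$ for the $i$th label, with $D_i=0$ if that label is zero. By monotonicity, for a nonzero label, $D_i$ is the distance from its exponent to the nearest exponent of an earlier label of the same sign, counting the default exponent $1$.

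For $t\ge1$, labels of a given sign with $D_i\ge t$ therefore have exponents at least $t$ from each other and from $1$. Counting both signs, there are at most $2J/t$ of them. The $i$th largest of $D_1,\dots,D_N$ is thus at most $2J/i$, and
$$\sum_{i\le N}\log(1+D_i)\le\log\binom{N+2J}{N}\le N+N\log(1+2J/N).\tag{A5}$$

Stop the trial at a fixed time, and let $N$ be the number of probes started. Since $\gamma Z-\gamma^2\le1/4$, each normalizing constant $\sum_\gamma\omega(\gamma)L_n(\gamma)$ is at most $4/\alpha$, including that of an unfinished probe. The updated probability of the true label sequence is at most one. Hence
$$\sum(\gamma Z-\gamma^2)\le N\log(24/\alpha)+2\sum_{i\le N}\log(1+D_i),$$
where the sum on the left is over all probe responses, each with its true label.

Take expectations and use (A4) and (A5). The function $x\log(1+2J/x)$ is increasing and concave, so Jensen's inequality allows $N$ to be replaced by $n$. Letting the time tend to infinity proves (b). □

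*Proof of Proposition 2.* In the design of §4.2, energy equals cost. Each completed probe multiplies the total weight by at most $3/4$, and the weight of $\theta$ is halved only by an error. If $F$ errors occur among the first $N$ probes started, then $2^{-F}\le K(3/4)^{N-1}$.

Truncate $N$ at a fixed number. Lemma 2(a) gives $E(F)\le E(N)/5$, and it follows that $E(N)\le10\log K$. Remove the truncation and apply Lemma 2(b) with $a=\delta$ to obtain the upper bound.

For the lower bound, apply Lemma 1 with $B'=\min(B,p/2)$ in place of $B$. Part (a) suffices if $\lambda$ is below any fixed constant depending on $p$. For larger $\lambda$, take
$$Q=2,\qquad d=\lfloor\log_2K\rfloor,\qquad H=\lfloor d^{-1}\log_2(B'/\delta)\rfloor\ge\lambda/2.$$
Since $\log\log(2+x)\le x$, inequality (3) gives
$$\Big(\frac1{2v_0}+\frac18\Big)\frac Rd\ge\frac18\log(\lambda/2)-C_p.$$
This is the required bound once $\lambda$ exceeds a constant depending on $p$. □

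*Proof of Lemma 3.* Here $C$ may depend on $s,\eta,\zeta$, but not on $r$. Statements about one stage are conditional on the past at its start.

A node *brackets* if $\mu(x_0)<0<\mu(x_Q)$. The bracketing nodes, if any, form a path from the root. None is a leaf, because $\mu(\theta)=0$. A node is *regular* if it has a bracketing child $[x_{j^*-1},x_{j^*}]$ such that
$$|\mu(x_{j^*-1})|\ge(1-\zeta)|\mu(x_0)|,\qquad \mu(x_{j^*})\ge(1-\zeta)\mu(x_Q).$$
Passing from an irregular node to a bracketing child reduces $\log|\mu(x_0)\mu(x_Q)|$ by at least $\zeta$. So at most $C\Lambda$ bracketing nodes are irregular.

A stage is *faulty* if one of its probes errs. It has at most $5r$ probes, so it is faulty with probability at most $10r^{-4}$. Let $\mathcal E$ be the energy of its responses of type (i) in Step 3.

*The estimates.* In Step 2, $n$ is fixed before the new responses are taken. For $\mu\ne0$, Hoeffding's inequality gives
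$$\mathrm{pr}(|\bar Z-\mu|>y|\mu|)\le2\exp(-y^2n\mu^2/2).$$
Taking $y=1/2$, the estimate $\hat h$ at either endpoint satisfies
$$E\{(\mu/\hat h)^4\}\le16+2(n\mu^2)^2\exp(-n\mu^2/8)\le C.$$
The largest value of $|\mu|$ on the grid is at an endpoint, and there are at most $r^2/h^2$ responses of type (i). Hence, at every node,
$$E(\mathcal E^2)\le Cr^4.\tag{A6}$$

Call an estimate *accurate* if it is within $\zeta|\mu|$ of $|\mu|$. If $\tau\mu^2\ge1$, taking $y=\zeta$ shows that it is inaccurate with probability at most $2\alpha$. By Lemma 2(a), a stage at a bracketing node therefore produces an inaccurate estimate with probability at most $8\alpha$.

*The drift.* Suppose that the node is regular and that both estimates are accurate. Put $w=w_{j^*}$ and $\ell=\log\{w/(1-w)\}$. For a response at $x_k$, define
$$\chi=1(k\ge j^*),\qquad \xi=(1-w)^{-1}\sum_{i\le k,\ i\ne j^*}w_i .$$
Put $g=-h_-+h\chi$ and $\bar g=-h_-+h\xi$. The response changes $\ell$ by
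$$\log(1+gZ/s)-\log(1+\bar gZ/s).$$

Regularity and accuracy give $|\mu(x_k)-g|\le3\zeta h$ and $|\mu(x_k)|\le|g|/(1-\zeta)$. Also $|g|,|\bar g|\le h\le2\zeta s^2$. By Taylor expansion, the expected change in $\ell$ given $k$ is
$$\frac{(g-\bar g)\mu(x_k)}s-\frac{(g^2-\bar g^2)E(Z^2)}{2s^2}+O(h^3/s^3)=\frac{h^2}{2s}\{(\chi-\xi)^2+O(\zeta)\},$$
with absolute implied constants.

Now average over $k$. The sampling rule gives $E\{w\chi+(1-w)\xi\}=q$, so $E\chi-q=(1-w)(E\chi-E\xi)$. If $j=j^*$ in (i), then $\xi$ is nonrandom; otherwise $\chi$ is nonrandom. In either case,
$$E(\chi-\xi)^2\ge\mathrm{var}(\chi)+(E\chi-E\xi)^2\ge E(\chi-q)^2.$$

The definition of $q$ gives $|\chi-q|\ge\eta$ and $h|\chi-q|\ge(1-\eta)|g|$. Take $\zeta$ to be a sufficiently small multiple of $\eta^3$. The expected change in $\ell$ is then at least $(1-\eta)h^2E(\chi-q)^2/(2s)$, and hence at least
$$\max\left[\frac{(1-\eta)^4E\{\mu(x_k)^2\}}{2s},\ \frac{\eta^2h^2}{4s}\right].\tag{A7}$$

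*One stage.* Under the same suppositions, follow Step 3 until it ends or a probe errs. Initially $\ell>-r\log2$. At all times $\ell\le r^{1/2}+1$, because one response changes $\ell$ by less than one. Every unsuccessful check without an error concerns a child other than $j^*$, and raises $\ell$ by at least $r^{1/2}-\log2$.

The number of steps is bounded, so optional stopping and (A7) give three bounds for this period:

- the expected energy of type (i) is at most $2s(1-\eta)^{-4}(r\log2+r^{1/2}+1)$;
- the expected number of responses of type (i) is at most $Cr/h^2$;
- the expected number of unsuccessful checks is at most $Cr^{1/2}$.

By Markov's inequality, Step 4 is reached without an error with probability at most $Cr^{-1/2}$.

A stage at a regular node is faulty or has an inaccurate estimate with probability at most $Cr^{-4}$. By (A6) and the Cauchy–Schwarz inequality, this event contributes at most $C$ to $E(\mathcal E)$. Consequently a stage at a regular node has
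$$E(\mathcal E)\le2s(1-\eta)^{-4}r\log2+Cr^{1/2},\qquad E(\text{number of probes})\le Cr^{1/2}.\tag{A8}$$
Any other stage has $E(\mathcal E)\le Cr^2$ and at most $5r$ probes.

*The number of stages.* Call the root and the bracketing nodes *path nodes*; there are at most $d$ of them. A completed stage that is not faulty moves from a path node to its bracketing child, or from any other node to its parent. If the root does not bracket, one of its endpoints has mean zero, and a stage there cannot end unless it is faulty.

Consider the first $N$ stages started, of which $F$ are faulty. Let the deepest path node at which one of them starts have depth $d'$. Each of the first $N-1$ stages moves at most one edge, and moves towards that node unless it is faulty. Hence $N\le d'+1+2F$. In other words, all but at most $2F$ stages are first visits to path nodes.

After truncation of $N$, we have $E(F)\le10r^{-4}E(N)$. For large $r$, the totals over the trial therefore satisfy $E(N)\le d(1+40r^{-4})$ and $E(F)\le20dr^{-4}$. The expected number of stages at nodes that are not regular is at most $C(\Lambda+dr^{-4})$.

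By (A8), the expected total number of probes is at most $n=C(dr^{1/2}+r\Lambda)$. The energy of Step 2 is at most $C\log r$ times that of the probes in Step 1. By Lemma 2(b), the probes and Step 2 together have expected energy at most $C(\log r)^2(n+\Lambda)$. Adding the energies $\mathcal E$, the expected total is at most
$$d\{2s(1-\eta)^{-4}r\log2+Cr^{1/2}(\log r)^2\}+Cr^2\Lambda.$$
Finally, $dr\log2\le\log K+r\log2$. Choosing first $\eta$ small and then $r$ large proves the lemma. □

*Proof of Proposition 3(a).* For dichotomized data, apply Lemma 3 with $Z=1(Y>t_0)-p$, $s=p(1-p)$, $a=\delta$ and $b=B$.

For continuous data, use cohorts of size $m\ge3$ and put
$$T=m^{1/2}\{(\bar Y-t_0)/S+z\}.$$
Let $\bar\epsilon$ and $S_\epsilon$ be the sample mean and standard deviation of the noise. Then $(\bar Y-t_0)/S=\{\bar\epsilon-\Phi^{-1}(1-\pi)\}/S_\epsilon$. So the law of $T$ depends on the dose only through $\pi$, and increases stochastically with it.

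Let $\psi$ denote truncation to $[-A,A]$, and put
$$Z=\{\psi(T)-E_p\psi(T)\}/(2A),\qquad s=E_p(Z^2),$$
where $E_p$ refers to $\pi=p$. Then $|Z|\le1$, and $E(Z^2)$ is continuous in $\pi$. The mean of $Z$ is nondecreasing in $\pi$ and vanishes at $p$. By dominated convergence, its derivative there is
$$\dot\mu=\frac{m^{1/2}E_p\{S_\epsilon^{-1}1(|T|<A)\}}{2A\phi(z)}>0.$$

At $\pi=p$ and as $m\to\infty$, $T$ converges in law to $N(0,1+z^2/2)$ and $S_\epsilon^{-1}\to1$ in mean. Hence $ms/\dot\mu^2\to v_{\rm con}$ as $m\to\infty$ and then $A\to\infty$. Fix $m$ and $A$ to make the two as close as desired.

For small $B$, Lemma 3 applies with $a=\dot\mu\delta/2$ and $b=2\dot\mu B$. The cost is at most $\{1+o(1)\}m/\dot\mu^2$ times the expected energy, uniformly as $B\to0$. The result follows. □

*Proof of Proposition 3(b).* Lemma 1(a) gives the lower limit. If $\lambda\to0$, part (a) gives the matching upper limit.

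Conversely, suppose that the ratio tends to one while $\lambda\ge\lambda_0>0$ along a subsequence. Fix an integer $r\ge1/\lambda_0$ and take
$$Q=2^r,\qquad d=\lfloor r^{-1}\log_2K\rfloor,\qquad H=\lfloor\lambda_0r\rfloor.$$
The conditions of Lemma 1(b) hold eventually along the subsequence, and $R/d\to2vr\log2$. In the limit, (3) becomes
$$0\ge\frac18\log\frac{\lfloor\lambda_0r\rfloor}{\log(2+2vr\log2)}-C_p,$$
which is false for large $r$. □
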